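\documentclass{article}
\usepackage{amssymb,mathtools,geometry,amsthm}

\newcommand{\N}{\ensuremath{\mathbb{N}}}
\newcommand{\fbins}{\ensuremath{\{0,1\}^*}}
\newcommand{\bin}{\ensuremath{\{0,1\}}}
\newcommand{\PPMun}{\ensuremath{\mathrm{PPM}^*}}
\newcommand{\LZ}{\ensuremath{\mathrm{LZ}}}
\newcommand{\CTW}{\ensuremath{\mathrm{CTW}}}
\newcommand{\occ}[2]{\ensuremath{\mathrm{occ}(#1,#2)}}
\newcommand{\Ex}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{The Competitive Ratio of Unbounded Context-Tree Weighting against Lempel-Ziv 78 on Binary Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the output lengths of context-tree weighting of unbounded depth (CTW) and the Lempel-Ziv 78 algorithm (LZ) on individual binary strings. We prove that the largest value of $|\CTW(x)|/|\LZ(x)|$ over strings $x$ of length $n$ is $\Theta((\log n/\log\log n)^2)$. The lower bound is attained by all long prefixes of a single computable sequence, and it also holds for CTW of any bounded depth. We further prove that the largest value of $|\CTW(x)|-|\LZ(x)|$ lies between $\Omega(n/\sqrt{\log n})$ and $O(n\log\log n/\sqrt{\log n})$. The upper bound on the ratio is obtained by lengthening the shortest deterministic contexts on which the \PPMun\ algorithm is based.
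\end{abstract}

\section{Introduction}

A \emph{context} of a bit in a string is a block of bits that immediately precedes it. Statistical compressors such as Prediction by Partial Matching (PPM) \cite{CW84} predict each bit from its contexts. Dictionary compressors such as Lempel-Ziv 78 (LZ) \cite{ZL78} instead cut the input into phrases and replace each phrase by a pointer. We consider binary inputs throughout.

A natural question is how much better a dictionary compressor can be than a statistical one. Langdon \cite{Langdon} and Bell and Witten \cite{BW94} showed that greedy dictionary methods can be simulated by predicting one symbol at a time. Their predictors keep track of where the current phrase began, which a context model does not do. Nor is the question settled by the fact that LZ does as well as every finite-state compressor, because LZ can do strictly better. Lathrop and Strauss \cite{LS97} found a normal sequence which LZ compresses, and Sagan, Dembo, Ho and Weissman \cite{SDHW} study random sequences on which it beats every model of fixed order. Ziv and Merhav \cite{ZM07} analyse prediction of individual sequences by context trees that grow with the input, using the best context tree as the benchmark. Mayordomo, Moser and Perifel \cite{MMP11} compare LZ with pushdown and polylogarithmic space compressors.

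Our starting point is the work of Jordon and Moser \cite{JM} on \PPMun\ \cite{CT97}, the version of PPM with unbounded contexts. They build a normal sequence on which \PPMun\ has compression ratio $0$ and LZ has ratio $1$, and they ask for a separation in the other direction. We study how large such a separation can be when the contexts are chosen well. \PPMun\ does not always choose them well. As described in \cite{JM}, it spends a whole bit on each of the last $m$ bits of $10^m10^m$, since it predicts each from a context seen only once before, whereas LZ needs $O(\sqrt m\log m)$ bits in all. We therefore take as our statistical compressor the context-tree weighting method (CTW) of Willems, Shtarkov and Tjalkens \cite{WST95}, with unbounded depth \cite{Willems98}. CTW also counts the bits that follow each context, but it averages over all context trees.

Our main result, Theorem \ref{main}, is that for unbounded depth
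$$\max_{|x|=n}\frac{|\CTW(x)|}{|\LZ(x)|}=\Theta\left(\Big(\frac{\log n}{\log\log n}\Big)^2\right).$$
So LZ can beat CTW by an unbounded factor, and the order of this factor is known exactly. One computable sequence $S$ gives the lower bound for almost every $n$ and for every choice of depth. Theorem \ref{additive} treats the difference of the two lengths, which is the more informative measure when $x$ is only moderately compressible. For unbounded depth it gives
$$\Omega\Big(\frac{n}{\sqrt{\log n}}\Big)\le\max_{|x|=n}\big(|\CTW(x)|-|\LZ(x)|\big)\le O\Big(\frac{n\log\log n}{\sqrt{\log n}}\Big).$$
The closest comparison of this kind known to us is that of Kempa and Kociumaka \cite{KK20}, who bound the number of runs in the Burrows-Wheeler transform by $O(\log^2n)$ times the number of Lempel-Ziv 77 phrases. No polylogarithmic bound in terms of Lempel-Ziv 77 is possible for CTW (Remark \ref{lz77}), because CTW pays for the length of each context it uses.

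Both lower bounds exploit this payment. We build strings with many long contexts, each of which CTW must either pay for or mispredict. For the upper bound on the ratio, we fold the LZ dictionary into a short reference string, using the ladder decomposition of Bender and Farach-Colton \cite{BFC04}. We take the shortest deterministic contexts of that string, as \PPMun\ would, and lengthen each one in proportion to the number of shorter contexts that cast doubt on its prediction.

We often use the fact that the number of occurrences of a string can drop by a given factor only a few times as the string is extended. This is a familiar device, used for instance in \cite{KK20} and in Kosoy's mistake bound for prediction by Lempel-Ziv 77 \cite{Kosoy}. The averaging over windows in Section \ref{diff sec} is in the spirit of the proof by Feder, Merhav and Gutman \cite{FMG92} that Markov predictors match finite-state ones.

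\section{Preliminaries}

Strings and sequences are binary, $\lambda$ is the empty string, and $\log$ has base $2$. The positions of a string $x$ are $0,\ldots,|x|-1$. We write $x[i..j]$ for the bits in positions $i$ to $j$, which is $\lambda$ if $j<i$. We set $x[t]=0$ for $t<0$, and the \emph{past} of position $t$ is the left-infinite string $\cdots x[t-2]x[t-1]$. The prefixes and suffixes of a string include $\lambda$ and the string itself. The number of occurrences of $w$ in $x$, overlaps allowed, is $\occ{w}{x}$. For a bit $b$ we put $\bar b=1-b$.

The first $n$ bits of a sequence $S$ are denoted by $S\upharpoonright n$. For a compressor $C$, the \emph{best-case} and \emph{worst-case compression ratios} $\rho_C(S)$ and $R_C(S)$ are the lower and upper limits of $|C(S\upharpoonright n)|/n$. ``Almost every $n$'' means all but finitely many.

For $n_0,n_1\in\N$ let
$$h(n_0,n_1)=n_0\log\frac{n_0+n_1}{n_0}+n_1\log\frac{n_0+n_1}{n_1},$$
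where a term with $n_b=0$ is $0$. The maximum of $(1-\theta)^{n_0}\theta^{n_1}$ over $\theta\in[0,1]$ is $2^{-h(n_0,n_1)}$.

\section{Description of the Algorithms}

\subsection{Lempel-Ziv 78}

LZ writes its input as $x=x_1\cdots x_c$, where each \emph{phrase} $x_i$ is the shortest non-empty prefix of the remaining input that is not an earlier phrase. The last phrase may be a repeat. The phrase $x_i$ is encoded by its last bit and a pointer of $\lceil\log i\rceil$ bits. For $|x|=n\ge2$ we have the standard estimates \cite{ZL78}
\begin{equation}\label{lz facts}
|\LZ(x)|=c\log c+O(c),\qquad \sqrt n\le c=O(n/\log n).
\end{equation}

A \emph{dictionary} is a finite set of non-empty strings which contains the non-empty prefixes of its members. The phrases of any string form a dictionary.

\begin{remark}\label{listing}
Suppose distinct non-empty strings are listed so that each comes after all of its non-empty proper prefixes. Then the LZ phrases of their concatenation are exactly the listed strings.
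\end{remark}

\subsection{Context Trees}

A \emph{context tree} is a finite set $T\subseteq\fbins$ closed under taking suffixes. Its \emph{leaves} are the $|T|+1$ strings outside $T$ whose proper suffixes all lie in $T$. The \emph{$T$-context} of position $t$ of $x$, written $w_T(t)$, is the unique leaf which is a suffix of the past of $t$.

A \emph{predictor} for $T$ gives each leaf $w$ two numbers $\pi_w(0),\pi_w(1)\ge0$ whose sum is at most $1$. Its \emph{loss} at $t$ is $-\log\pi_{w_T(t)}(x[t])$. We write $H_T(x)$ for the least total loss on $x$ of a predictor for $T$. Thus $H_T(x)$ is the sum over the leaves of $h(n_0,n_1)$, where $n_b$ counts the positions with that context which hold the bit $b$. When bounding $H_T(x)$, we may choose the predictor with full knowledge of $x$.

\subsection{Context-Tree Weighting}

Fix a depth $D\in\N\cup\{\infty\}$. \emph{Mark} each string of length less than $D$ independently with probability $1/2$, and let $T$ be the set of strings all of whose suffixes are marked. This is a context tree. For $D=\infty$ it is finite with probability $1$, as it comes from a critical branching process. Independently draw $\theta_w(1)$ from the $\mathrm{Beta}(1/2,1/2)$ distribution for each $w$, and put $\theta_w(0)=1-\theta_w(1)$. The CTW probability of $x$ is
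\begin{equation}\label{mixture}
P_D(x)=\Ex\prod_{t=0}^{|x|-1}\theta_{w_T(t)}(x[t]).
\end{equation}
This is the value at the root of the usual recursion $P^w=\frac12\mathrm{KT}^w+\frac12P^{0w}P^{1w}$, where $\mathrm{KT}^w$ is the Krichevsky-Trofimov probability of the bits that follow $w$, and $P^w=\mathrm{KT}^w$ at depth $D$ \cite{WST95}. Arithmetic encoding gives an output of length $|\CTW_D(x)|=\lceil-\log P_D(x)\rceil+1$. We write $\CTW$ for $\CTW_\infty$.

The following is the standard redundancy bound.

\begin{lemma}\label{redundancy}
Let $|x|=n$ and let $T$ be a context tree with $\tau=|T|+1$ leaves. Then
$$|\CTW(x)|\le H_T(x)+O\big(\tau\log(2+n/\tau)\big).$$
\end{lemma}

\begin{proof}
The random tree equals $T$ with probability $2^{-(2\tau-1)}$. A leaf with counts $n_0,n_1$, not both zero, has Krichevsky-Trofimov probability at least $2^{-h(n_0,n_1)}/(2\sqrt{n_0+n_1})$ \cite{WST95}. Multiply over the leaves and use the concavity of $\log$.
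\end{proof}

\section{An Analysis of the Competitive Ratio}

We first construct the sequence $S$ for the lower bound. We then build a good context tree for an arbitrary string.

\subsection{Traps}

A \emph{trap} is a pair $(u,g)$ with $u\in\fbins$ and $1\le g\le|u|$. Its \emph{stem} is the set of the $g$ longest suffixes of $u$. A context tree must either contain the whole stem or make the same prediction after every occurrence of $u$. The next lemma shows that these costs add up over disjoint stems.

Let $X$ be a non-empty set of strings of equal length. Position $t$ of $x\in X$ is \emph{forced} if all members of $X$ that begin with $x[0..t-1]$ agree at $t$. If $|X|=1$, which is the only case needed before Section \ref{diff sec}, every position is forced.

\begin{lemma}\label{trap}
Let $(u_i,g_i)$ be finitely many traps with pairwise disjoint stems, and let $n_{i,0},n_{i,1}\in\N$. Suppose that in every $x\in X$, for each $i$ and each bit $b$, we can assign to trap $i$ a set of $n_{i,b}$ forced positions which hold $b$ and whose pasts end in $u_i$, with no position assigned twice. Then for every depth $D$,
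$$\sum_{x\in X}P_D(x)\le\prod_i\big(2^{-g_i}+2^{-h(n_{i,0},n_{i,1})}\big).$$
\end{lemma}

\begin{proof}
Fix the marks and the parameters $\theta_w$. Let $\Phi$ be the product of $2^{-h(n_{i,0},n_{i,1})}$ over those $i$ whose stem contains an unmarked string. For such an $i$ we have $u_i\notin T$, so all positions assigned to trap $i$ have the same $T$-context. Hence the forced positions of any $x\in X$ contribute a factor of at most $\Phi$ to the product in \eqref{mixture}.

The contributions of the unforced positions sum to $1$ over $x\in X$. Indeed, they are the probabilities of the outcomes of a walk down the prefix tree of $X$ which uses $\theta_{w_T(t)}$ at each branching. So $\sum_xP_D(x)\le\Ex\,\Phi$. Stem $i$ is entirely marked with probability at most $2^{-g_i}$, and these events are independent.
\end{proof}

\subsection{Construction and Properties of $S$}

Let $E\ge23$ be an integer and $s=E^5$, so that $\log s\le E$. Let $m$ be a positive multiple of $s^{2E+2}$. We build a dictionary of $O(m)$ strings, $m$ of which run through $E^2$ traps each and continue every time with a $1$. Other strings of the dictionary make $0$ the far more common continuation of each trap.

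For $1\le j\le E$ put
$$N_j=s^{E+j},\qquad \mu_j=m/N_j,\qquad g_j=E^2\mu_j.$$
Each $\mu_j$ is an integer, and $g_j>\mu_j\ge s^2$. For positive integers $a_1,\ldots,a_k$ write
$$\langle a_1,\ldots,a_k\rangle=0^{a_1}1\,0^{a_2}1\cdots0^{a_k}1.$$
For $A,B\in\{1,\ldots,s\}^E$ let $W(A,B)=G_1G_2\cdots G_E$, where
$$G_j=\langle A_1,g_j,A_2,g_j,\ldots,A_E,g_j\rangle\cdot\langle B_1,\ldots,B_j,A_1,\ldots,A_E\rangle.$$
We call these two factors the \emph{left} and \emph{right parts} of $G_j$. For $1\le i,j\le E$ let
\begin{equation}\label{v def}
v=\langle g_j,A_{i+1},g_j,\ldots,A_E,g_j,B_1,\ldots,B_j,A_1,\ldots,A_{i-1}\rangle,
\end{equation}
in which $g_j$ appears $E-i+1$ times. Then $v0^{A_i}1$ is a substring of $G_j$, while $v$ does not depend on $A_i$. We call $v0^{s+1}$ a \emph{decoy}. Let $Z$ be the concatenation, in a fixed order, of one decoy for each choice of $i$, $j$, $B_1,\ldots,B_j$ and the entries of $A$ other than $A_i$. The dictionary $\Delta(E,m)$ consists of the non-empty prefixes of $1Z0^m$ and of all the strings $W(A,B)0^{\mu_E}$.

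The dictionary is small because each left part is shared by $s$ values of $B_j$, and each decoy by $s$ values of $A_i$.

\begin{lemma}\label{dict size}
$m\le|\Delta(E,m)|\le5m$.
\end{lemma}

\begin{proof}
The left part of $G_j$ has length at most $2Eg_j$, and the prefix of $W(A,B)$ ending with it depends only on $A,B_1,\ldots,B_{j-1}$. So at most $2Eg_jN_j/s=2m/E^2$ prefixes end in the left part of some $G_j$ with index $j$. At most $2E(s+1)N_j\le4m/E^4$ end in its right part. The final runs of zeros give $N_E\mu_E=m$ prefixes.

For each $j$ there are $EN_j/s$ decoys, each of length at most $E(g_j+1)+2E(s+1)\le2Eg_j$. Their total length is at most $2m/E$, so $|Z|\le2m$. Summing over $j$ gives
$$m\le|\Delta(E,m)|\le 2m/E+4m/E^3+m+(3m+1)\le5m.\qedhere$$
\end{proof}

\begin{lemma}\label{dict cost}
If every member of $\Delta(E,m)$ is an LZ phrase of $x$, then $|\CTW_D(x)|\ge\frac12mE^3\log s$ for every depth $D$.
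\end{lemma}

\begin{proof}
For each $i$, $j$, $A$ and $B_1,\ldots,B_j$, take the trap $(u,g_j)$ with $u=v0^{A_i}$ and $v$ as in \eqref{v def}. There are $EN_j$ traps for each $j$.

We check that a string in a stem determines its trap. Such a string is $u$ with some, but not all, of its leading zeros deleted. After its first $1$ we can read off every entry of \eqref{v def} except the first, followed by $A_i$. Exactly $E-i$ of these entries exceed $s$, which gives $i$. The number of entries then gives $j$, and the entries themselves give $A$ and $B_1,\ldots,B_j$. So the stems are disjoint.

There are $s^{E-j}\mu_E=\mu_j$ phrases $W(A,B')0^e$ with $1\le e\le\mu_E$ and $B'$ beginning with $B_1,\ldots,B_j$. In each of them, assign to the trap the $1$ that ends the entry $A_i$ in the right part of $G_j$. In each of the $m$ phrases $1Z0^e$ with $1\le e\le m$, assign to the trap the $0$ that follows the prefix $u$ of its decoy. No position is assigned twice.

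Both $g_j$ and $h(m,\mu_j)\ge\mu_j\log N_j$ are at least $E\mu_j\log s$. Lemma \ref{trap} with $X=\{x\}$ gives
$$-\log P_D(x)\ge\sum_{j=1}^EEN_j(E\mu_j\log s-1)\ge\tfrac12mE^3\log s.\qedhere$$
\end{proof}

We now define $S$. Let $E_k=\lfloor k/(20\log k)\rfloor$, and fix $k_0$ such that $E_k\ge23$ and $E_k^{10E_k+10}\le2^{k-1}$ for all $k\ge k_0$. Let $m_k$ be the largest multiple of $E_k^{10E_k+10}$ which is at most $2^k$, so that $m_k\ge2^{k-1}$. We set
$$S=S_{k_0}S_{k_0+1}S_{k_0+2}\cdots,$$
where $S_k$ lists the members of $\Delta(E_k,m_k)$ that have not been listed before, by length and then lexicographically. $S$ is computable.

\begin{corollary}\label{lower}
There is a constant $\delta>0$ such that for almost every $n$ and every depth $D$,
$$|\CTW_D(S\upharpoonright n)|\ge\delta\Big(\frac{\log n}{\log\log n}\Big)^2|\LZ(S\upharpoonright n)|.$$
\end{corollary}

\begin{proof}
Let $k$ be greatest such that $S_{k_0}\cdots S_k$ is a prefix of $S\upharpoonright n$. By Remark \ref{listing}, every member of $\Delta(E_k,m_k)$ is a phrase of $S\upharpoonright n$. By Lemma \ref{dict size}, the number of phrases lies between $2^{k-1}$ and $5\cdot2^{k+2}$. So \eqref{lz facts} gives $k=\Theta(\log n)$ and $|\LZ(S\upharpoonright n)|=O(k2^k)$. Lemma \ref{dict cost} gives $|\CTW_D(S\upharpoonright n)|=\Omega(2^kk^3/\log^2k)$.
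\end{proof}

\subsection{A Reference String and its Context Tree}

We turn to the upper bound. Fix a string $x$ of length $n\ge2$ with $c$ phrases, and an integer $\Lambda\ge2$. We say that a phrase \emph{occupies} $[q,p)$ if its positions are $q,\ldots,p-1$.

The next lemma gives a short string that contains every substring of a phrase, except possibly those that end very close to the end of the phrase relative to their length.

\begin{lemma}\label{reference}
There is a string $y$ containing both bits, of length $r\le(2\Lambda+1)c+2$, with the following property. If a phrase occupies $[q,p)$, $q\le a\le t\le p$ and $t-a\le2\Lambda(p-t)$, then $x[a..t-1]$ is a substring of $y$.
\end{lemma}

\begin{proof}
View the distinct phrases as a forest in which the children of $w$ are the phrases among $w0,w1$. Join each phrase that has children to a child of greatest height. This splits the forest into paths, each ending in a childless phrase. For each path, with $l$ phrases and ending in $z$, take the last $(2\Lambda+1)l$ bits of $z$, or all of $z$ if it is shorter. Let $y$ be $01$ followed by all of these strings. The numbers $l$ sum to at most $c$, which gives the bound on $r$.

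Suppose $a<t$, and let $w=x[q..t-1]$ lie on a path with $l$ phrases ending in $z$. Then $w$ is a prefix of $z$ and its height is $|z|-|w|<l$. Its height is also at least $p-t$, so $t-a\le2\Lambda l$. Hence the last $t-a$ bits of $w$ lie within the last $(2\Lambda+1)l$ bits of $z$.
\end{proof}

We read $y$ cyclically. Let $\nu(w)$ be the number of the $r$ positions of the cycle at which $w$ begins, going round as often as needed. Then $\nu(\lambda)=r$ and $\nu(w)=\nu(w0)+\nu(w1)$.

Call $w$ \emph{known} if $\nu(w)>0$. Substrings of known strings are known. A known string $w$ is \emph{branching} if $w0$ and $w1$ are both known, and \emph{deterministic} otherwise. In the second case, $b(w)$ denotes the bit for which $wb(w)$ is known. Suffixes of branching strings are branching, and $\lambda$ is branching.

The leaves of the tree of branching strings include the shortest deterministic contexts. We enlarge this tree as follows. For a deterministic $w$, a \emph{warning} is a suffix $u$ of $w$ with
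$$\nu\big(u\,\overline{b(w)}\big)\ge\nu(u)/\Lambda.$$
Every warning is branching. Let $M(w)$ be the number of warnings of $w$, and let $d(w)$ be the number of its deterministic suffixes. We set
$$T=\{w: w\text{ is branching}\}\cup\{w: w\text{ is deterministic and }d(w)\le4\Lambda M(w)\}.$$

\begin{lemma}\label{tree size}
$T$ is a context tree and $|T|\le r+4\Lambda^2r\ln r$.
\end{lemma}

\begin{proof}
A deterministic suffix $w'$ of a deterministic string $w$ has $b(w')=b(w)$, the same warnings as $w$, and $d(w')\le d(w)$. So $T$ is closed under suffixes. The branching strings are the branching points of the prefix tree of $r$ infinite sequences, so there are fewer than $r$ of them.

For a position $i$ of the cycle, let $M_i$ be the number of $l\ge0$ such that
$$\nu(y[i-l..i])\le(1-1/\Lambda)\,\nu(y[i-l..i-1]),$$
with indices taken cyclically. The deterministic strings $w$ that occur just before position $i$ all have $b(w)=y[i]$ and $M(w)=M_i$, and they have distinct positive values of $d(w)$. So at most $4\Lambda M_i$ of them lie in $T$.

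Now fix the starting position $i-l$ on the cycle and let $l$ grow. The count $\nu$ starts at $r$, never increases and stays at least $1$. It can therefore shrink by the factor $1-1/\Lambda$ at most $\Lambda\ln r$ times. Hence $\sum_iM_i\le r\Lambda\ln r$.
\end{proof}

\subsection{Counting Misses}

For $0\le t\le n$, let $a(t)$ be the least integer $a\le t$ such that $x[a..t-1]$ is known. Both bits are known and $0^r$ is not, so $-r<a(t)<t$. The function $a(t)$ is non-decreasing.

If the $T$-context $w$ of a position $t$ is known, then it is deterministic. We call $t$ a \emph{miss} if $w$ is known and $x[t]\ne b(w)$. A miss is expensive, and the following bound on their number is the main step of the proof. The idea is that a miss has few warnings, so the bit $x[t]$ is a surprise for many starting points at once. Each starting point can be surprised only $\log_\Lambda r$ times.

\begin{lemma}\label{misses}
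There are at most $r+c(1+\log_\Lambda n)(1+2\log_\Lambda r)$ misses.
\end{lemma}

\begin{proof}
Let $t$ be a miss with context $w$. Each deterministic suffix $w'$ of $w$ is known, while $w'x[t]$ is not. So $w'$ starts at a position in $[a(t),a(t+1))$. Since $w\notin T$,
\begin{equation}\label{jump}
4\Lambda M(w)<d(w)\le a(t+1)-a(t).
\end{equation}
In particular $a(t+1)>a(t)$, so fewer than $r$ misses have $a(t)<0$.

For a phrase occupying $[q,p)$ and for $j\ge0$, the positions $a\in[q,p)$ with $\Lambda^j\le p-a<\Lambda^{j+1}$ form a \emph{block}. The non-empty blocks are intervals that partition the positions of $x$, and there are at most $c(1+\log_\Lambda n)$ of them. For each block, at most one miss has $a(t)$ inside the block and $a(t+1)$ outside it. It remains to prove the following.

\begin{claim}
For each block, at most $2\log_\Lambda r$ misses have both $a(t)$ and $a(t+1)$ in the block.
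\end{claim}

Let the block be given by $p$ and $j$, and let $I$ be the set of integers $a$ with $p-\Lambda^j\le a<p-\Lambda^j/2$. Then $|I|\ge\Lambda^j/2$. Let $t$ be a miss as in the claim, with context $w$. By \eqref{jump} we have $4\Lambda M(w)<\Lambda^{j+1}$, and so $M(w)<|I|/2$.

We must have $t+1>p-\Lambda^j/2$. Otherwise $t+1-a(t)<\Lambda^{j+1}\le2\Lambda(p-t-1)$, and Lemma \ref{reference} would make $x[a(t)..t]$ known, contrary to $a(t+1)>a(t)$. We also have $a(t+1)\le p-\Lambda^j$. Thus every $a\in I$ satisfies $a(t+1)\le a\le t$. It follows that $x[a..t]$ is known and that $x[a..t-1]$ is a suffix of $w$.

Fewer than half of these $|I|$ suffixes are warnings. As $x[t]=\overline{b(w)}$, more than half of the $a\in I$ satisfy
$$1\le\nu(x[a..t])<\nu(x[a..t-1])/\Lambda.$$
For a fixed $a$ this holds for at most $\log_\Lambda r$ values of $t$. Counting the pairs $(a,t)$ proves the claim.
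\end{proof}

We must also predict at positions whose context is not known. At such a position the context reveals the longest known suffix of the past, and we average over its suffixes.

\begin{lemma}\label{tree loss}
If there are $Q$ misses, then $H_T(x)=O\big((Q+r+c\log n)\log(rn)\big)$.
\end{lemma}

\begin{proof}
For a known string $u$ put
$$\phi(b\,|\,u)=\Big(1-\frac1n\Big)\frac{\nu(ub)}{\nu(u)}+\frac1{2n}.$$
At a known leaf $w$ we predict with $\phi(\cdot\,|\,w)$. The loss is $\log(2n)$ at a miss and at most $1/n$ otherwise.

The proper suffixes of an unknown leaf lie in $T$ and so are known. At such a leaf we predict with the average of $\phi(\cdot\,|\,u)$ over its proper suffixes $u$. If it is the context of $t$, these suffixes are the strings $x[a..t-1]$ with $a(t)\le a\le t$. By Jensen's inequality, the total loss at unknown leaves is at most
\begin{equation}\label{fallback}
\sum_{t=0}^{n-1}\ \sum_{a=a(t)}^t\frac{-\log\phi(x[t]\,|\,x[a..t-1])}{t-a(t)+1}.
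\end{equation}

Fix $a$, and consider the terms with this $a$. In at most one of them $x[a..t]$ is unknown, and its numerator is $\log(2n)$. Each other numerator is at most $2/n+\log\nu(x[a..t-1])-\log\nu(x[a..t])$. These telescope, so the numerators sum to $O(\log(rn))$.

It remains to bound the denominators. There are fewer than $r$ negative values of $a$, and for them we use the lower bound $1$. Let $a$ lie in a phrase occupying $[q,p)$, and put $l=\min(a-q,\lfloor(p-a)/2\rfloor)$. Then $t-a(t)\ge l$ whenever $a(t)\le a\le t$. This is clear if $t\ge a+l$. Otherwise $t-l\ge q$ and $p-t\ge l$, so $x[t-l..t-1]$ is known by Lemma \ref{reference}. The sum of $1/(l+1)$ over the positions $a$ of one phrase is $O(\log n)$. Hence \eqref{fallback} is $O((r+c\log n)\log(rn))$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{main}
For CTW of unbounded depth,
$$\max_{x\in\bin^n}\frac{|\CTW(x)|}{|\LZ(x)|}=\Theta\left(\Big(\frac{\log n}{\log\log n}\Big)^2\right).$$
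The lower bound holds for $x=S\upharpoonright n$, and it holds uniformly for $\CTW_D$ over all depths $D$.
\end{theorem}

\begin{proof}
The lower bound is Corollary \ref{lower}. For the upper bound, let $n$ be large and take $\Lambda=\lceil(\log n)^{1/4}\rceil$. Then $r=O(\Lambda c)$ and $\log r=O(\log n)$. By Lemmas \ref{tree size} and \ref{misses},
$$|T|=O\big(c(\log n)^{7/4}\big)\quad\text{and}\quad Q=O\left(c\Big(\frac{\log n}{\log\log n}\Big)^2\right).$$
Lemmas \ref{redundancy} and \ref{tree loss} now give
$$|\CTW(x)|=O\big((|T|+Q+r+c\log n)\log n\big)=O\left(c\log n\Big(\frac{\log n}{\log\log n}\Big)^2\right).$$
Finally, $c\log n=O(|\LZ(x)|)$ by \eqref{lz facts}.
\end{proof}

\begin{remark}\label{lz77}
The upper bound has no polylogarithmic analogue for Lempel-Ziv 77. The string $x=(0^{g+1}1)^g$ has $O(1)$ Lempel-Ziv 77 phrases when copies may overlap their sources. In $x$, the string $0^g$ is followed $g$ times by each bit. Lemma \ref{trap} with the single trap $(0^g,g)$ gives $|\CTW(x)|\ge g-1=\Omega(\sqrt{|x|})$.
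\end{remark}

\section{The Difference between CTW and LZ}\label{diff sec}

The prefixes of $S$ are highly compressible by both algorithms. In this section we show that the largest difference between the two output lengths is $n/(\log n)^{1/2+o(1)}$.

\subsection{A Lower Bound}

Here constant factors matter, so we must also make CTW pay for almost everything that LZ pays for. We do this by listing a dictionary in an unpredictable order.

\begin{lemma}\label{add lower}
There is a constant $\delta>0$ such that for almost every $n$ and every depth $D$, some $x\in\bin^n$ has $|\CTW_D(x)|\ge|\LZ(x)|+\delta n/\sqrt{\log n}$.
\end{lemma}

\begin{proof}
Let $m=\lfloor\sqrt{\log n}\rfloor$. Put $N=2^{m+k}$ and $L=m(m+3)+k$, where $k$ is the greatest integer for which $3mNL\le n$. Then $k$ and $L$ are $\Theta(\log n)$, and $mN=\Theta(n/\log n)$. Consider the dictionary of non-empty prefixes of the $N$ strings
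$$A_10^mA_20^m\cdots A_m0^m\,B\,A\,0^m,\qquad A=A_1\cdots A_m\in\bin^m,\ B\in\bin^k,$$
each of which has length $L$. Its size is $c\le m(m+1)2^m+2N+2mN\le3mN$.

Let $X$ be the set of strings obtained by listing this dictionary by increasing length, in any order within each length. The members of $X$ have a common length, which is at most $n$. By Remark \ref{listing} they all have $c$ phrases, with boundaries in the same places. If $c_l$ members of the dictionary have length $l$, then by convexity
$$\log|X|=\sum_{l=1}^L\log(c_l!)\ge\sum_{l=1}^Lc_l\log(c_l/e)\ge c\log c-c\log(eL).$$

For each $i\le m$, each $B$ and each choice of the bits of $A$ other than $A_i$, take the trap $(u,m)$ with
$$u=0^mA_{i+1}0^m\cdots A_m0^m\,B\,A_1\cdots A_{i-1}.$$
There are $mN/2$ traps. Since $|u|=(m-i+2)m+k-1$, stems with different $i$ contain strings of different lengths. Stems with the same $i$ are disjoint because only leading zeros are deleted.

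For each value of $A_i$, there are $m$ phrases that end inside the final $0^m$. In each of them we assign to the trap the second copy of the bit $A_i$. This position is forced, because the phrase boundaries are fixed and the first copy has been read. As $h(m,m)=2m$, Lemma \ref{trap} gives $\sum_{x\in X}P_D(x)\le2^{-(m-1)mN/2}$. So some $x\in X$ has
$$-\log P_D(x)\ge\log|X|+\frac{(m-1)mN}{2}\ge|\LZ(x)|-O\Big(\frac{n\log\log n}{\log n}\Big)+\Omega\Big(\frac n{\sqrt{\log n}}\Big).$$
Append zeros to $x$ until its length is $n$. This does not increase $P_D(x)$. It adds $O(\sqrt n)$ phrases, and so $O(\sqrt n\log n)$ bits, to the LZ output.
\end{proof}

\subsection{An Upper Bound}

A \emph{weighting} is a function $f:\fbins\to[0,1]$ of finite support with $f(w0)+f(w1)\le f(w)$ for all $w$. It has \emph{width} at most $\sigma$ if there are $\sigma$ strings such that every member of its support is a suffix of one of them.

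The next lemma turns any coding of phrases by a weighting into a context tree. We first remove the need to know the phrase boundaries, and then prune the resulting tree.

\begin{lemma}\label{add upper}
Let $x=x_1\cdots x_c$ be any factorisation of a string of length $n$, and let $f$ be a weighting of width at most $\sigma$ with $F=-\sum_i\log f(x_i)$ finite. If $c,\sigma\le Cn/\log n$, then
$$|\CTW(x)|\le F+O\big(n\log\log n/\sqrt{\log n}\big),$$
where the implied constant depends only on $C$.
\end{lemma}

\begin{proof}
Let $n$ be large, and put
$$J=\lceil\sqrt{\log n}\rceil,\qquad L=\lceil\log^2n\rceil,\qquad K=\lceil\log^3n\rceil,\qquad\eta=n\log\log n/\sqrt{\log n}.$$
Let $N(w)=\occ{w}{0^Lx}\le2n$. Let $U$ be the set of suffixes of members of the support of $f$. The support is closed under prefixes, so $U$ is a context tree that is closed under substrings.

Define a weighting $f'$ by $f'(w)=f(w)/2+N(w)/(4n)$ for $w\in U$, and $f'(w)=0$ otherwise. Cut each $x_i$ longer than $L$ into at most $2|x_i|/L$ pieces of length at most $L$. Each of these has $f'\ge1/(4n)$. Keeping the other $x_i$ whole, we have written $x$ as $c'=O(n/\log n)$ pieces of length at most $L$. The sum $F'$ of $-\log f'$ over the pieces is at most $F+O(n/\log n)$.

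\begin{claim}
$H_U(x)\le F+O(\eta)$.
\end{claim}

Extend $x$ by zeros on the right. For an integer $v$ and $0\le j\le J$, let
$$Y(v,j)=2^{-j}+\sum_{l=0}^{L-1}\frac{f'(x[v-l..v+j-1])}{f'(x[v-l..v-1])},$$
omitting terms with numerator $0$. For a fixed $j<J$, consider $Y(t-j,j+1)/Y(t-j,j)$ as a function of the bit $x[t]$. Its two values sum to at most $1$. They depend only on those suffixes of the past of $t$ that lie in $U$, which are the proper suffixes of $w_U(t)$. So each $j<J$ gives a predictor for $U$. Adding their losses, together with some further non-negative terms at the two ends, we get
$$J\,H_U(x)\le\sum_{v=1-J}^{n-1}\log\frac{Y(v,0)}{Y(v,J)}.$$

We always have $Y(v,0)\le L+1$ and $Y(v,J)\ge2^{-J}$. For $t$ in a piece that starts at $q$, let $e_t=\log f'(x[q..t-1])-\log f'(x[q..t])$. Then $e_t\ge0$ and $\sum_te_t\le F'$. If the window $[v,v+J)$ lies in that piece, the term $l=v-q$ shows that $-\log Y(v,J)\le e_v+\cdots+e_{v+J-1}$. At most $(c'+1)J$ of the windows lie in no piece. Hence
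$$J\,H_U(x)\le(n+J)\log(L+1)+JF'+(c'+1)J^2,$$
which proves the claim.

We now prune $U$. Call $w$ \emph{rare} if $N(w)\le K$, and let the \emph{rank} of $w$ be its number of rare suffixes. A string of positive rank is itself rare. For $0\le t<n$ and $0\le l\le L$ let
$$\gamma(t,l)=\log N(x[t-l..t-1])-\log N(x[t-l..t])\ge0.$$
For each of the at most $2n$ values of $t-l$, these terms telescope. Their sum is at most $\log(2n)$, and the sum of those for which $x[t-l..t-1]$ is rare is at most $\log K$. By averaging, there are $l^*\in\{1,\ldots,L\}$ and $j^*\in\{1,\ldots,J\}$ with
\begin{equation}\label{prune}
\sum_t\gamma(t,l^*)\le\frac{2n\log(2n)}L,\qquad\sum_{(t,l):\ x[t-l..t-1]\text{ has rank }j^*}\gamma(t,l)\le\frac{2n\log K}J.
\end{equation}

Let $V$ be the context tree of those $w\in U$ of length less than $l^*$ and rank less than $j^*$. A leaf of $V$ outside $U$ is a leaf of $U$, and there we use the best predictor for $U$. Any other leaf $w$ has length $l^*$ or rank $j^*$. If it is the context of some position, we predict $b$ there with probability $N(wb)/N(w)$. By \eqref{prune} and the claim, $H_V(x)\le H_U(x)+O(\eta)\le F+O(\eta)$.

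At most $2n/K$ strings of each length have rank $0$. Every member of $V$ is a suffix of one of $\sigma$ strings, and each of these has at most one suffix of each positive rank. So $|V|\le2nL/K+\sigma J=O(n/\sqrt{\log n})$. Since $\tau\log(2+n/\tau)$ increases with $\tau$, Lemma \ref{redundancy} gives $|\CTW(x)|\le H_V(x)+O(\eta)$.
\end{proof}

\begin{theorem}\label{additive}
For CTW of unbounded depth there are constants $\delta,C>0$ such that for almost every $n$,
$$\frac{\delta n}{\sqrt{\log n}}\le\max_{x\in\bin^n}\big(|\CTW(x)|-|\LZ(x)|\big)\le\frac{Cn\log\log n}{\sqrt{\log n}}.$$
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{add lower}. For the upper bound, let $x_1,\ldots,x_c$ be the LZ phrases of $x$, and let $f(w)$ be the fraction of them that begin with $w$. This is a weighting of width at most $c$, and $F\le c\log c$. Apply Lemma \ref{add upper} and \eqref{lz facts}.
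\end{proof}

In terms of compression ratios, the separation of Jordon and Moser carries over to CTW and cannot be reversed.

\begin{corollary}
Every sequence $S'$ satisfies $\rho_{\CTW}(S')\le\rho_{\LZ}(S')$ and $R_{\CTW}(S')\le R_{\LZ}(S')$. The normal sequence of \cite{JM}, which has $\rho_{\LZ}=1$, has $R_{\CTW}=0$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{additive}. The $j$th section of the sequence in \cite{JM} is a concatenation of $j$ cyclic shifts of a de Bruijn string $z_j$ of length $2^j$. A prefix of length $n$ that ends in section $k$ is therefore a concatenation of at most $k^2$ substrings of $z=z_1z_1z_2z_2\cdots z_kz_k$. Here $k=\Theta(\log n)$ and $|z|=O(2^k)=O(n/\log n)$. Apply Lemma \ref{add upper} to $f(w)=\occ{w}{z}/(|z|+1)$, which has width at most $|z|$ and gives $F=O(k^3)$.
\end{proof}

\section{Open Questions}

Can the factor $\log\log n$ be removed from Theorem \ref{additive}? The prefixes of $S$ have $\Theta(\sqrt n)$ phrases, while the strings of Lemma \ref{add lower} have $\Theta(n/\log n)$. What is the largest output of CTW as a function of both the length and the number of phrases? Can the lower bound of Theorem \ref{main} be attained by a normal sequence? Finally, the tree in our upper bound is built with knowledge of the whole input. Does a version of \PPMun\ that lengthens its deterministic contexts online, according to the warnings seen so far, achieve the same competitive ratio?

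\end{document}
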